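# SPLITTING-INDEPENDENT CONVERGENCE THEOREMS FOR THE GENERAL MODULUS-BASED MATRIX SPLITTING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which parameter matrices make the general modulus-based matrix splitting (GMMS) method converge for every $H$-splitting of an $H_+$-matrix. We give an entrywise inequality between two inverse $M$-matrices that is always sufficient. It is necessary when all $H_+$-matrices with a given comparison matrix are admitted, and also for a single matrix satisfying a sign condition. We then obtain a condition of the type given by Liu, Wu and Li [J. Appl. Anal. Comput. 15 (2025) 951–957] whose diagonal scaling does not depend on the splitting. For $H$-splittings on a sparsity pattern whose longest cycle has length $\ell\ge2$, the best constant in this condition is $1-2^{-1/\ell}$. We also find the best constant when the off-diagonal entries of the splitting are bounded relative to those of the matrix.

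**Keywords** Linear complementarity problems, GMMS method, $H$-splitting, convergence domain.

**MSC(2010)** 65F10, 90C33.

## 1. Introduction

Given $A=(a_{ij})\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbb R^n$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0, \tag{1.1}$$

see [4]. Bai [1] introduced the modulus-based matrix splitting (MMS) method for (1.1), and its many variants are surveyed in [7]. We study the general form due to Li [8].

**Method 1.1.** [8] Choose positive diagonal matrices $\Omega_1,\Omega_2$ and a splitting $A\Omega_1=M-N$. Starting from $x^{(0)}\in\mathbb R^n$, solve

$$(\Omega_2+M)x^{(k+1)}=Nx^{(k)}+(\Omega_2-A\Omega_1)|x^{(k)}|-q,\qquad k=0,1,\dots, \tag{1.2}$$

and put $z^{(k)}=\Omega_1(|x^{(k)}|+x^{(k)})$.

The choice $\Omega_1=I$ gives the MMS method. We call Method 1.1 *convergent* if $z^{(k)}$ tends to the solution of (1.1) for every $q$ and every $x^{(0)}$. We say that it *oscillates* if, for some $q$ and $x^{(0)}$, the sequence $z^{(k)}$ alternates between two distinct vectors.

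We next fix the terminology. Inequalities, absolute values and maxima are taken entrywise, $e=(1,\dots,1)^T$, and $\rho(X)$ and $D_X$ are the spectral radius and the diagonal part of $X=(X_{ij})$. A $Z$-matrix has nonpositive off-diagonal entries. By an $M$-matrix we always mean a nonsingular $Z$-matrix with nonnegative inverse. The comparison matrix $\langle X\rangle$ has diagonal entries $|X_{ii}|$ and off-diagonal entries $-|X_{ij}|$. If it is an $M$-matrix, then $X$ is an $H$-matrix, and an $H_+$-matrix when its diagonal is also positive. A splitting $M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is an $M$-matrix. SDD stands for strictly diagonally dominant by rows. The digraph of $X$ has an arc $i\to j$ when $i\ne j$ and $X_{ij}\ne0$. Cycles are directed and have no repeated vertices.

Throughout, $A$ is an $H_+$-matrix, so that (1.1) is uniquely solvable. We write

$$D=D_A\Omega_1,\qquad H=\langle A\Omega_1\rangle=D-B,\qquad C=\langle M\rangle-|N|,\qquad W=\max\{D-\Omega_2,0\}, \tag{1.3}$$

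with $D=\operatorname{diag}(d_j)$ and $\Omega_2=\operatorname{diag}(\omega_j)$. The triangle inequality gives $C\le H$ [9, Lemma 2.1]. The splitting is $H$-compatible if $C=H$.

**Lemma 1.1.** [2] *A $Z$-matrix $X$ is an $M$-matrix if and only if $Xv>0$ for some $v>0$, and if and only if all its principal minors are positive. If $X$ is an $M$-matrix, then so is every $Z$-matrix $Y\ge X$, and for $E\ge0$ the matrix $X-E$ is an $M$-matrix if and only if $\rho(X^{-1}E)<1$.*

**Lemma 1.2.** [5] *Every $H$-matrix $X$ is nonsingular and satisfies $|X^{-1}|\le\langle X\rangle^{-1}$.*

For $H$-splittings, Zhang and Ren [14] proved convergence of the MMS method when $\Omega_2\ge D$. Li [8] admitted smaller parameters, and Liu, Wu and Li weakened his condition as follows.

**Theorem 1.1.** [9] *Let $A\Omega_1=M-N$ be an $H$-splitting, and let $V$ be a positive diagonal matrix such that $CV$ is SDD. Method 1.1 is convergent if*

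$$\Omega_2e>De-\tfrac12V^{-1}HVe-\tfrac12V^{-1}CVe. \tag{1.4}$$

More recently, Sengar, Kumar and Deepmala gave a weighted test for an individual splitting [11, Theorem 4.4]. For $H$-compatible splittings and $\Omega_2e<De$, it reduces to the requirement that $H-W$ be an $M$-matrix [11, Corollary 4.2].

The term $\frac12V^{-1}HVe$ is the new feature of (1.4). It suggests that $A$ by itself provides some room below $D$, whatever the splitting. However, $V$ is tied to the splitting. We show in Section 2 that, for irreducible $A$ with $n\ge2$, Theorem 1.1 covers all $H$-splittings only if $\Omega_2\ge D$. The choice $V=I$, suggested in [9] for SDD matrices $A$, can fail when $C$ is not SDD (Example 2.1).

Our aim is therefore to answer two questions, which we have not seen considered. Which $\Omega_2$ work for every $H$-splitting? What replaces the constant $\frac12$ when $V$ is chosen from $A$ alone? Theorem 2.1 settles the first for the class of $H_+$-matrices with a given comparison matrix, and for individual matrices under a sign condition. Theorem 2.2 settles the second.

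## 2. Main results

We begin with two lemmas. The first is the usual error estimate. It is contained in substance in the proof of [9, Theorem 2.1] and in [11, Theorem 4.4].

**Lemma 2.1.** *Let $A\Omega_1=M-N$ be an $H$-splitting. If $\frac12(H+C)-W$ is an $M$-matrix, then Method 1.1 is convergent.*

**Proof.** From $|M_{ii}|>|N_{ii}|$ and $M_{ii}-N_{ii}>0$ we get $M_{ii}>0$. Hence $\langle\Omega_2+M\rangle=\Omega_2+\langle M\rangle\ge C$ is an $M$-matrix. If $z^*$ solves (1.1), then $x^*=\frac12(\Omega_1^{-1}z^*-\Omega_2^{-1}(Az^*+q))$ is a fixed point of (1.2), and $z^*=\Omega_1(|x^*|+x^*)$. By Lemma 1.2,

$$|x^{(k+1)}-x^*|\le T|x^{(k)}-x^*|,\qquad T=(\Omega_2+\langle M\rangle)^{-1}(|N|+|\Omega_2-A\Omega_1|).$$

Since $\Omega_2-|\Omega_2-D|=D-2W$, we have

$$\Omega_2+\langle M\rangle-|N|-|\Omega_2-A\Omega_1|=H+C-2W.$$

Lemma 1.1 now gives $\rho(T)<1$. □

The second lemma is a converse. As in the classical theory of equimodular matrices [13], it needs suitable signs. Put $\sigma_j=1$ if $\omega_j\le d_j$, and $\sigma_j=-1$ otherwise. We call $A$ *aligned* with the parameters if there are $s_1,\dots,s_n\in\{1,-1\}$ such that

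$$s_is_j\sigma_ja_{ij}\ge0\qquad(i\ne j).$$

Every $A$ can be made aligned by changing signs of off-diagonal entries. When $\Omega_2\le D$, all nonnegative matrices are aligned. So are all $Z$-matrices with a bipartite graph, such as the five-point discrete Laplacian.

**Lemma 2.2.** *Let $A$ be aligned and let $E\ge0$. Suppose that $H-E$ is an $M$-matrix and $H-\frac12E-W$ is not. Then Method 1.1 oscillates for some $H$-splitting of $A\Omega_1$ with $C\ge H-E$.*

**Proof.** Put $\Lambda=D-W=\min\{D,\Omega_2\}$ and $F=B+\frac12E$. By Lemma 1.1, $t=1/\rho(\Lambda^{-1}F)$ belongs to $(0,1]$. By the Perron–Frobenius theorem, there is $u\ne0$ with

$$\Lambda u=tFu,\qquad \|u\|_\infty<1.$$

Let $S=\operatorname{diag}(s_j)$ and $\Sigma=\operatorname{diag}(\sigma_j)$. Take the $j$th column of $-tSFS$ as the $j$th column of $N$ if $\sigma_j=1$, and as the $j$th column of $M-D$ if $\sigma_j=-1$. The remaining columns are determined by $M-N=A\Omega_1$.

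For $i\ne j$ we have $(A\Omega_1)_{ij}=s_is_j\sigma_jB_{ij}$. For either value of $\sigma_j$, therefore,

$$|M_{ij}|+|N_{ij}|=tF_{ij}+|B_{ij}-tF_{ij}|=\max\{B_{ij},\,2tF_{ij}-B_{ij}\}\le B_{ij}+E_{ij}.$$

Moreover, $N_{jj}=-\frac t2E_{jj}$ and $M_{jj}=d_j-\frac t2E_{jj}>0$, so $C_{jj}=d_j-tE_{jj}$. Thus $C\ge H-E$, and we have an $H$-splitting.

Consider

$$R=\tfrac12\big[\Omega_2+M+N+(\Omega_2-A\Omega_1)\Sigma\big].$$

Its $j$th column is that of $\Omega_2+N$ if $\sigma_j=1$, and that of $M$ if $\sigma_j=-1$. Hence $R=S(\Lambda-tF)S$ and $RSu=0$. Choose $q$ so that $x^*=\Sigma e$ is a fixed point of (1.2). Since $|x^*\pm Su|=\Sigma(x^*\pm Su)$, the equation $RSu=0$ says that (1.2) interchanges $x^*+Su$ and $x^*-Su$.

Finally, $D-tF\ge H-E$ is an $M$-matrix, so $Wu=(D-tF)u\ne0$. Thus $u_j\ne0$ for some $j$ with $\omega_j<d_j$. For this $j$ we have $x_j^*=1$, and $z_j^{(k)}$ takes two distinct values alternately. □

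We can now answer the first question.

**Theorem 2.1.** *Let $A$ be an $H_+$-matrix, and let $\Omega_1,\Omega_2$ be positive diagonal matrices. The following statements are equivalent.*

(a) *The matrix $H-W$ is an $M$-matrix, and*

$$(H-W)^{-1}\le2H^{-1}. \tag{2.1}$$

(b) *For every $H_+$-matrix $\tilde A$ with $\langle\tilde A\rangle=\langle A\rangle$, Method 1.1 applied to $\tilde A$ is convergent for every $H$-splitting of $\tilde A\Omega_1$.*

*If $A$ is aligned, they are also equivalent to the following statement.*

(c) *Method 1.1 is convergent for every $H$-splitting of $A\Omega_1$.*

**Proof.** Assume (a), and take an $H$-splitting of $\tilde A\Omega_1$. The matrices $H$ and $W$ are the same for $\tilde A$ as for $A$. We have $E=H-C\ge0$, and $\rho(H^{-1}E)<1$ by Lemma 1.1. By (2.1),

$$0\le\tfrac12(H-W)^{-1}E\le H^{-1}E.$$

Hence $H-W-\frac12E=\frac12(H+C)-W$ is an $M$-matrix, and Lemma 2.1 gives (b). Clearly (b) implies (c).

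The class in (b) contains an aligned matrix. It therefore remains to show that (c) fails when $A$ is aligned and (a) fails. There are two cases.

**Case (I).** $H-W$ is not an $M$-matrix. Then Lemma 2.2 applies with $E=0$.

**Case (II).** $H-W$ is an $M$-matrix, and $G=(H-W)^{-1}$ satisfies $G_{ij}>2(H^{-1})_{ij}$ for some $i,j$. Let $E$ have the single nonzero entry $E_{ji}=2/G_{ij}$. Then

$$\rho(H^{-1}E)=\frac{2(H^{-1})_{ij}}{G_{ij}}<1,\qquad \rho\big(\tfrac12GE\big)=1.$$

So $H-E$ is an $M$-matrix and $H-W-\frac12E$ is not. Lemma 2.2 applies again. □

The use of a rank-one extremal perturbation is familiar from stability radii of positive systems [12]. For an individual matrix that is not aligned, we claim only the sufficiency of (a).

Let us compare Theorem 2.1 with Theorem 1.1 for irreducible $A$ and $n\ge2$. Here $H^{-1}>0$, so (a) holds whenever $W$ is small enough. On the other hand, fix $i\ne j$, and let $E$ have the single nonzero entry $E_{jj}=\tau$, where $0<\tau<1/(H^{-1})_{jj}$. Then $M=D-\frac12E$ defines an $H$-splitting with $C=H-E$. As $\tau$ increases to its upper bound, $C$ tends to a singular irreducible matrix whose left and right kernels are spanned by positive vectors. Consequently, normalized vectors $v=Ve$ with $Cv>0$ tend to the positive right null vector. The $i$th rows of $H$ and $C$ agree, so the $i$th inequality in (1.4) becomes $\omega_i\ge d_i$ in the limit. Thus Theorem 1.1 covers all $H$-splittings, or even all those with diagonal $M$, only if $\Omega_2\ge D$.

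**Corollary 2.1.** (i) *If $A$ is irreducible and tridiagonal, then statement* (a) *of Theorem 2.1 holds if and only if $H-W$ is an $M$-matrix and $2\det(H-W)\ge\det H$.*

(ii) *Let $\Omega_2=\omega D$ with $0<\omega\le1$. Suppose that a shortest path from some $i$ to some $j$ in the digraph of $A$ has $p$ vertices. Then statement* (a) *implies $\omega\ge2^{-1/p}$.*

**Proof.** (i) Let $H-W$ be an $M$-matrix. Each entry of its adjugate is a product of entries of $B$, a leading principal minor and a trailing principal minor. These minors do not decrease when $W$ is added. Hence $\operatorname{adj}(H-W)\le\operatorname{adj}H$, and the determinant inequality implies (2.1). The $(1,n)$ entries of both adjugates equal $B_{12}\cdots B_{n-1,n}>0$, which gives the converse.

(ii) We have $(H-W)^{-1}=\sum_{k\ge0}\omega^{-k-1}(D^{-1}B)^kD^{-1}$. Only terms with $k\ge p-1$ contribute to the $(i,j)$ entry. This entry is therefore at least $\omega^{-p}(H^{-1})_{ij}>0$, and (2.1) gives $\omega^{-p}\le2$. □

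By (ii), arbitrary $H$-splittings of a large aligned grid matrix leave little room for $\omega<1$, however dominant its diagonal is. Splittings used in practice are sparse or have entries of moderate size. We now determine how much these properties help.

For a cyclic sequence $\gamma=(i_1,\dots,i_m)$ of $m\ge2$ distinct indices, put

$$X(\gamma)=|X_{i_1i_2}X_{i_2i_3}\cdots X_{i_mi_1}|^{1/m}.$$

The next lemma allows us to combine two $M$-matrices that have no common scaling $V$. It is related to the convexity theorems of Kingman [6] and Cohen [3] for the Perron root, see also Nussbaum [10]. Those theorems compare matrices entry by entry, whereas we compare them cycle by cycle.

**Lemma 2.3.** *Let $X$ and $Y$ be $M$-matrices and let $Z$ be a $Z$-matrix, all of order $n$. Suppose that $Z_{ii}\ge X_{ii}+Y_{ii}$ for all $i$ and $Z(\gamma)\le X(\gamma)+Y(\gamma)$ for all $\gamma$. Then $Z$ is an $M$-matrix.*

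**Proof.** Let $X[J]$ be the principal submatrix on $J$, with $\det X[\emptyset]=1$. For $i\in J$, put $p_X(J,i)=\det X[J]/\det X[J\setminus\{i\}]$. Grouping permutations according to the cycle containing $i$ gives, for any $Z$-matrix,

$$\det X[J]=X_{ii}\det X[J\setminus\{i\}]-\sum_\gamma X(\gamma)^m\det X[J\setminus\gamma].$$

The sum is over all $\gamma=(i_1,\dots,i_m)$ in $J$ with $i_1=i$ and $m\ge2$. If the proper principal minors of $X[J]$ are positive, it follows that

$$p_X(J,i)=X_{ii}-\sum_\gamma\frac{X(\gamma)^m}{\prod_{k=2}^m p_X(J\setminus\{i_1,\dots,i_{k-1}\},i_k)}. \tag{2.2}$$

For $a,b\ge0$ and $\xi_k,\eta_k>0$ we also have

$$\frac{(a+b)^m}{\prod_{k=2}^m(\xi_k+\eta_k)}\le\frac{a^m}{\prod_{k=2}^m\xi_k}+\frac{b^m}{\prod_{k=2}^m\eta_k}. \tag{2.3}$$

Indeed, if the two terms on the right are called $\xi_1$ and $\eta_1$, then (2.3) is Hölder's inequality $\prod_{k=1}^m\xi_k^{1/m}+\prod_{k=1}^m\eta_k^{1/m}\le\prod_{k=1}^m(\xi_k+\eta_k)^{1/m}$.

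We prove by induction on $|J|$ that $\det Z[J]>0$ and

$$p_Z(J,i)\ge p_X(J,i)+p_Y(J,i)\qquad(i\in J).$$

For $|J|=1$ this is the hypothesis on the diagonal. For larger $J$, the induction hypothesis makes (2.2) valid for $Z$. It also bounds each factor in the denominators from below by the sum of the corresponding factors for $X$ and $Y$. By (2.3), each subtracted term for $Z$ is at most the sum of the corresponding terms for $X$ and $Y$. This proves the inequality, and hence $\det Z[J]>0$. Lemma 1.1 completes the proof. □

Let $\ell\in\{2,3,\dots\}\cup\{\infty\}$ and $1<\kappa\le\infty$, not both infinite. We say that a splitting has *type* $(\ell,\kappa)$ if the digraph of $C$ has no cycle longer than $\ell$ and

$$|M_{ij}|+|N_{ij}|\le\kappa B_{ij}\qquad(i\ne j).$$

An infinite value means that the corresponding restriction is omitted. For $n\ge2$, every splitting has type $(n,\infty)$. Define

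$$c(\ell,\kappa)=\frac{\kappa^{1/\ell}-\big(\frac{1+\kappa}2\big)^{1/\ell}}{\kappa^{1/\ell}-1},\qquad c(\ell,\infty)=1-2^{-1/\ell},\qquad c(\infty,\kappa)=\frac{\ln\frac{2\kappa}{1+\kappa}}{\ln\kappa}. \tag{2.4}$$

The last two values are limits of the first, and all three are positive.

**Lemma 2.4.** *Let $c=c(\ell,\kappa)$. Then $c\le\frac12$. Moreover, let $2\le m\le\ell$ and $0\le b_k\le r_k$ for $k=1,\dots,m$, with $r_k\le\kappa b_k$ if $\kappa$ is finite. Then*

$$\prod_{k=1}^m\Big(\frac{b_k+r_k}2\Big)^{1/m}\le c\prod_{k=1}^m b_k^{1/m}+(1-c)\prod_{k=1}^m r_k^{1/m}. \tag{2.5}$$

**Proof.** By continuity and passage to the limit, we may assume that all $b_k>0$ and that $\ell,\kappa$ are finite. By homogeneity, we may take $b_k=1$. Define $\tau\in(0,1)$ by $\kappa^\tau=(1+\kappa)/2$. The function $\psi(y)=(y^\tau-1)/(y-1)$ decreases on $(1,\infty)$. With $y_0=\kappa^{1/m}$, this gives

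$$1-c=\psi(\kappa^{1/\ell})\ge\psi(y_0).$$

Let $L$ be the left side of (2.5), and let $y=\prod_k r_k^{1/m}\ge1$. It suffices to show that $L\le1+\psi(y_0)(y-1)$.

**Case (I).** $y\ge y_0$. The concave function $r^\tau$ agrees with $(1+r)/2$ at $r=1$ and at $r=\kappa$, so it dominates $(1+r)/2$ between these points. Hence

$$L\le y^\tau=1+\psi(y)(y-1)\le1+\psi(y_0)(y-1).$$

**Case (II).** $y\le y_0$. For $r,r'\ge1$ we have $(1+r)(1+r')\le2(1+rr')$. Repeated use of this inequality gives

$$L\le f(y):=\Big(\frac{1+y^m}2\Big)^{1/m}.$$

The function $f$ is convex, with $f(1)=1$ and $f(y_0)=y_0^\tau$. On $[1,y_0]$ it lies below its chord $1+\psi(y_0)(y-1)$.

Finally, for $m=\ell$ this chord has slope $1-c$. Therefore $1-c\ge f'(1)=\frac12$. □

The second question is answered by the following theorem.

**Theorem 2.2.** *Let $c=c(\ell,\kappa)$ be given by* (2.4).

(i) *Let $A$ be an $H_+$-matrix. If*

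$$\rho(H^{-1}W)\le c, \tag{2.6}$$

*then Method 1.1 is convergent for every $H$-splitting of type $(\ell,\kappa)$. In particular, this holds if*

$$\Omega_2e\ge De-c\,V^{-1}HVe \tag{2.7}$$

*for some positive diagonal matrix $V$ such that $HV$ is SDD.*

(ii) *The constant is best possible on every sparsity pattern. More precisely, let $\Gamma$ be a digraph without loops whose longest cycle has length $\ell$, and let $c'>c$. There are a nonnegative SDD matrix $A$ with digraph $\Gamma$ and a number $\omega>0$ with the following properties. Condition* (2.7) *holds with $c'$ in place of $c$ for $V=\Omega_1=I$ and $\Omega_2=\omega I$. Nevertheless, Method 1.1 oscillates for an $H$-splitting of type $(\ell,\kappa)$ whose matrix $C$ also has digraph $\Gamma$. For $\ell=\infty$ and $c'>c$, the same holds for every $\Gamma$ containing a sufficiently long cycle.*

**Proof.** (i) Assume (2.6), and take an $H$-splitting of type $(\ell,\kappa)$. For $0<\varepsilon<1$, put

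$$X=cH-(1-\varepsilon)W,\qquad Y=(1-c)C-\varepsilon W,\qquad Z=\tfrac12(H+C)-W.$$

By Lemma 1.1, $X$ is an $M$-matrix, and so is $Y$ for small $\varepsilon$. On the diagonal,

$$Z_{ii}-X_{ii}-Y_{ii}=\big(\tfrac12-c\big)(H_{ii}-C_{ii})\ge0.$$

Suppose that $Z(\gamma)>0$. Since $|C_{ij}|\ge B_{ij}$ for $i\ne j$, the sequence $\gamma$ is a cycle of the digraph of $C$, and its length is at most $\ell$. Lemma 2.4, applied to the numbers $B_{ij}$ and $|C_{ij}|$ along $\gamma$, gives

$$Z(\gamma)\le cH(\gamma)+(1-c)C(\gamma)=X(\gamma)+Y(\gamma).$$

Thus $Z$ is an $M$-matrix by Lemma 2.3, and Lemma 2.1 gives convergence.

If (2.7) holds, then $v=Ve$ satisfies $(D-\Omega_2)v\le cHv$ and $Hv>0$. Hence $Wv\le cHv$. It follows that $H^{-1}Wv\le cv$, which implies (2.6).

(ii) In view of the limits in (2.4), it suffices to treat finite $\ell$ and $\kappa$. Put $\lambda=((1+\kappa)/2)^{1/\ell}$. At $\mu=\kappa^{-1/\ell}$ and $\omega=\lambda\mu$, we have $(1-\omega)/(1-\mu)=c$. We can therefore choose $\mu$ and $\omega$ with

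$$0<\mu<\kappa^{-1/\ell},\qquad 0<\omega<\lambda\mu<1,\qquad 1-\omega<c'(1-\mu).$$

Fix a cycle of length $\ell$ in $\Gamma$. Let $B$ have the entry $\mu$ on the arcs of this cycle, the entry $\delta$ on all other arcs of $\Gamma$, and zeros elsewhere. Then $A=I+B$ is aligned. Let $E$ have the single nonzero entry $(\kappa-1)\mu$, placed on one arc of the cycle. For $\delta=0$,

$$\rho(B+E)=\kappa^{1/\ell}\mu<1,\qquad \rho\big(B+\tfrac12E\big)=\lambda\mu>\omega,\qquad (1-\omega)e<c'(I-B)e.$$

These strict inequalities persist for small $\delta>0$. The last shows that $A$ is SDD and that (2.7) holds with $c'$. The first two show that $H-E$ is an $M$-matrix and $H-\frac12E-W$ is not. Lemma 2.2 gives an $H$-splitting with $H-E\le C\le H$ for which the method oscillates. These bounds on $C$ show that its digraph is $\Gamma$ and that the splitting has type $(\ell,\kappa)$. □

Taking $\Omega_1=I$ gives explicit rules for the MMS method.

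**Corollary 2.2.** *Let $A$ be an $H_+$-matrix, $\Omega_1=I$, $\mu=\rho(D^{-1}B)$ and $c=c(\ell,\kappa)$. The MMS method is convergent for every $H$-splitting of type $(\ell,\kappa)$ under either of the following conditions:*

(i) $\Omega_2\ge(1-c+c\mu)D_A$;

(ii) *$A$ is SDD and $\omega_i\ge(1-c)a_{ii}+c\sum_{j\ne i}|a_{ij}|$ for all $i$.*

**Proof.** Under (i), $W\le c(1-\mu)D$ and $\rho(H^{-1}D)=1/(1-\mu)$, so (2.6) holds. Condition (ii) is (2.7) with $V=I$. □

If $A$ and $M$ are tridiagonal, or are both supported on one tree, we may take $c=1-1/\sqrt2$ in every dimension. The constant is also independent of the dimension for the AOR splittings $M=(D-\beta L)/\alpha$ of $A=D-L-U$, provided that they are $H$-splittings. For $\beta>\alpha>0$ they have type $(\infty,2\beta/\alpha-1)$ on every sparsity pattern. The examples in [9] have $\alpha=1$ and $\beta=2$, for which $c(\infty,3)\approx0.369$.

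We close with two examples. The first shows why $V$ in (1.4) cannot simply be taken from $A$.

**Example 2.1.** Let $\Omega_1=I$, $\Omega_2=\operatorname{diag}(2,9)$ and

$$A=\begin{bmatrix}4&-1\\1&4\end{bmatrix},\qquad M=\begin{bmatrix}4&-1\\-7&4\end{bmatrix},\qquad N=\begin{bmatrix}0&0\\-8&0\end{bmatrix},\qquad C=\begin{bmatrix}4&-1\\-15&4\end{bmatrix}.$$

Here $A$ is SDD, and $C$ is an $M$-matrix that is not SDD. With $V=I$, inequality (1.4) reads $\omega_1>1$ and $\omega_2>8$, so it is satisfied. For $q=(-16,50)^T$, however, iteration (1.2) interchanges $(3,-1)^T$ and $(1,-5)^T$. Thus $z^{(k)}$ alternates between $(6,0)^T$ and $(2,0)^T$, while the solution is $(4,0)^T$.

The matrix $A$ is aligned whenever $\omega_1\le4<\omega_2$. In this range, Theorem 2.1 and Corollary 2.1 show that all $H$-splittings give convergence exactly when $\omega_1\ge17/8$.

**Example 2.2.** Let $A=\operatorname{tridiag}(1,4,1)\in\mathbb R^{n\times n}$ be the test matrix of [9], with $\Omega_1=I$ and $\Omega_2=\omega I$. Every $\omega\ge4$ works for all $H$-splittings, so we assume $\omega\le4$. Then $A$ is aligned and $H-W=\operatorname{tridiag}(-1,\omega,-1)$. We prove the statements in Table 1.

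**Table 1.** Necessary and sufficient conditions for convergence for all $n$ and all splittings in a class.

| Class | $H$-compatible splittings | Tridiagonal $H$-splittings | All $H$-splittings |
|---|---|---|---|
| Condition | $\omega\ge2$ | $\omega\ge1+\sqrt5$ | $\omega\ge4$ |

The matrix $H-W$ is an $M$-matrix exactly when $\omega>2\cos\frac\pi{n+1}$. Lemma 2.1, together with Lemma 2.2 for $E=0$, gives the first condition.

For fixed $n$, Theorem 2.1 and Corollary 2.1 show that all $H$-splittings give convergence exactly when $\omega\ge\omega_n^*$. Here $\omega_n^*$ is the largest real root of $2U_n(\omega/2)=U_n(2)$, and $U_n$ is the Chebyshev polynomial of the second kind. For instance, $\omega_2^*=\sqrt{17/2}$. By Corollary 2.1(ii), $4\cdot2^{-1/n}\le\omega_n^*<4$. This gives the third condition.

*Necessity of the second condition.* Let $\omega<1+\sqrt5$, and choose $1<p<9$ with $\omega<1+\sqrt{(1+p)/2}$. Put $E_{2k,2k-1}=p-1$ for $2k\le n$, with all other entries of $E$ zero. Then $H-E$ is diagonally similar to a symmetric SDD matrix whose off-diagonal entries are alternately $-\sqrt p$ and $-1$. So it is an $M$-matrix. Likewise, $H-\frac12E-W$ is diagonally similar to a symmetric matrix with diagonal $\omega$ and off-diagonal entries alternately $-\sqrt{(1+p)/2}$ and $-1$. For large $n$ the sum of the entries of this symmetric matrix is negative, so it is not an $M$-matrix. Lemma 2.2 gives a tridiagonal $H$-splitting for which the method oscillates.

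*Sufficiency of the second condition.* Put

$$\nu=\frac{\sqrt5-1}2,\qquad g(r)=\sqrt{\frac{1+r^2}2}-\frac r2.$$

On $[1,4]$ the function $g$ is increasing and convex, with $g'\le\frac15$. On $[2,4]$ we have $g''\le\frac1{15}$. Since $g(1)=\frac12$ and $g(1)+g(3)=2\nu$, convexity gives $g(r)+g(4-r)\le2\nu$ on $[1,3]$. Define

$$\chi(r)=\begin{cases}\min\{\nu,\,2\nu-g(4-r)\},&0\le r\le2,\\ \max\{\nu,\,g(r)\},&2\le r\le4,\end{cases}\qquad \phi(r)=\frac r2+\chi(r).$$

Then $\chi$ is positive and nondecreasing, $\chi(r)+\chi(4-r)=2\nu$, and $\chi\ge g$ on $[1,4]$. We claim that

$$2\phi(r)\phi(t)\ge1+rt\qquad\text{for }0<r,t<4,\quad rt\ge1. \tag{2.8}$$

For $r,t\ge1$, the left side is at least $\sqrt{(1+r^2)(1+t^2)}\ge1+rt$. By symmetry, it remains to consider $1/t\le r<1$. Since $\phi$ is concave on $[0,1]$, it suffices to check the endpoint $r=1/t$. Write $t=1+s$ and

$$a=\chi(t)-\tfrac12,\qquad b=t\big(g(3+s/t)-g(3)\big).$$

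The required inequality becomes

$$P:=\big(1+\tfrac s2+a\big)\big(1+\tfrac s2-b\big)\ge1+s.$$

If $\chi(t)\ge\nu$, then $a>\frac1{10}$ and $b\le\frac s5$, so

$$P-1-s\ge0.1-0.17s+0.15s^2>0.$$

Otherwise $s<1$ and $a=g(3)-g(3-s)$. Taylor's formula gives $a\ge g'(3)s-s^2/30$ and $b\le g'(3)s+s^2/30$. Hence

$$P\ge\Big(1+\frac s2-\frac{s^2}{30}\Big)^2-\frac{s^2}{25}\ge1+s+\Big(\frac14-\frac1{15}-\frac1{30}-\frac1{25}\Big)s^2\ge1+s.$$

This proves (2.8).

Now let $\omega\ge1+\sqrt5$, and take a tridiagonal $H$-splitting. Choose $v>0$ with $Cv>0$, and put $r_{ij}=|C_{ij}|v_j/v_i$ for $|i-j|=1$. Then $\sum_jr_{ij}<C_{ii}\le4$ and $r_{ij}r_{ji}=|C_{ij}C_{ji}|\ge1$. For $Z=\frac12(H+C)-W$, the properties of $\chi$ give

$$\sum_j\phi(r_{ij})<\tfrac12C_{ii}+2\nu\le\tfrac12C_{ii}+\omega-2=Z_{ii}.$$

So the tridiagonal matrix $\tilde Z$ with diagonal entries $Z_{ii}$ and off-diagonal entries $-\phi(r_{ij})$ is an $M$-matrix. For $|i-j|=1$ we have $|C_{ij}|,|C_{ji}|\ge1$, and (2.8) gives

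$$Z_{ij}Z_{ji}=\frac{(1+|C_{ij}|)(1+|C_{ji}|)}4\le\frac{1+r_{ij}r_{ji}}2\le\phi(r_{ij})\phi(r_{ji}).$$

Lemma 2.3 with $X=Y=\frac12\tilde Z$ shows that $Z$ is an $M$-matrix. By Lemma 2.1, Method 1.1 is convergent.
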